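\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}

\begin{document}

\title{The Reliability Function of Gaussian Biometric Identification Systems Near Capacity, Under Limited Storage, or Under Low Enrollment Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka, Yagi, and Oohama found the capacity regions of identification, secrecy, storage, and privacy-leakage rates for Gaussian biometric identification systems with noisy enrollment. We study how fast the error probability can decay inside these regions, for systems with at least two users, a common encoder, and nearly uniform keys. For both generated and chosen secrets, we give an explicit positive error exponent that is achievable at every interior point. We prove that it is optimal over all encoders and decoders in each of three cases: the storage constraint is at least as restrictive as the privacy constraint; the enrollment noise is below an explicit threshold; or the rates lie in an explicit band along the boundary of the region. The first two cases have no critical-rate restriction, and the third applies at all noise levels. Outside these cases optimality remains open. The converse rests on a transport coupling along the heat flow.
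\end{abstract}

\section{Introduction}
The capacity of biometric identification systems (BIS) was determined in \cite{willems}, and compression of the database was added in \cite{tuncel}. Secret keys and privacy-leakage were treated in \cite{itw}, \cite{kc} for visible sources and in \cite{onur} for hidden ones. For a hidden Gaussian source, Yachongka, Yagi, and Oohama \cite[Theorem 1]{yyo} characterized the trade-off among all four rates. Later Gaussian results include an eavesdropper \cite{yyo2} and channel uncertainty \cite{yc}. These theorems say when the error probability can vanish, but not how fast.

Error exponents of identification from a compressed database have been studied for finite alphabets, without keys or a privacy constraint. Lower and upper bounds were given in \cite{dd1}, \cite{dd2}. Merhav \cite{merhav} improved the lower bound and found the exponent of a random ensemble of quantizers, and a further upper bound appears in \cite{zhou}. The main obstacle to an exact answer is a converse that holds for every encoder. The same obstacle separates the bounds of \cite{kw} for Gaussian source coding with side information. An exact Gaussian exponent is known for similarity queries \cite{icw}, where the query is independent of the stored sequence. To our knowledge, no matching bounds were known for the model of \cite{yyo}.

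In this paper, we refine \cite[Theorem 1]{yyo} to an error exponent. The exponent is achievable throughout the interior of both capacity regions. We show that it is optimal when storage is the binding constraint, when the enrollment noise is small, and, for arbitrary noise, near the boundary. In particular, the reliability function is completely determined if privacy is unconstrained or if the enrollment is noiseless. We assume at least two users, a common encoder, and nearly uniform keys.

The hard case is a binding privacy constraint. It restricts only the entropy of the hidden source given the encoder's output, whereas errors are caused by large deviations of the enrollment and identification noises together. Our main tool, Lemma \ref{lem:coupling}, turns this entropy bound into a change of measure that costs no more than it would for a Gaussian test channel. It combines Costa's concavity of entropy power \cite{costa} with transport along the heat flow, an idea of Otto and Villani \cite{ov}. Transport was used for a different Gaussian converse in \cite{bwo}, and the change-of-measure principle is classical \cite{marton}. The absence of a critical rate comes from the independence of the users, in the spirit of \cite{gallager}. The direct part uses random spherical codes \cite{shannon} and a class-dependent decoding penalty of the kind found in \cite{csiszar}, \cite{merhav}.

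\section{System Model and Tilted System}
\subsection{Notation and System Model}
Logarithms are natural, $[x]^+=\max\{x,0\}$, and $\psi(x)=\frac12(x-1-\log x)$. Sequences are vectors in $\mathbb{R}^n$ with Euclidean norm $|\cdot|$, and we omit the superscript $n$. The symbol $N_x$ denotes an $\mathcal{N}(0,xI_n)$ vector independent of the random variables (RVs) introduced before it. The entropy power inequality (EPI) is used in its conditional form \cite{bergmans}.

The model is that of \cite{yyo}. Users $i=1,\dots,M_I$ have independent bio-data $X_i\sim\mathcal{N}(0,I_n)$. The enrollment of user $i$ and the observation of the user $W$ to be identified are
\[
Y_i=\rho_1X_i+N_{1-\rho_1^2},\qquad Z=\rho_2X_W+N_{1-\rho_2^2},
\]
where $0<|\rho_1|\le1$ and $0<|\rho_2|<1$. In the generated-secret model, the encoder maps $Y_i$ to a key $S(i)$ with $M_S$ values and helper data $J(i)$ with $M_J$ values. In the chosen-secret model, $S(i)$ is uniform and independent of the other RVs, and the encoder maps $(Y_i,S(i))$ to $J(i)$. All users are enrolled by the same encoder. It may use private randomness, drawn independently for each user, although our codes need none. The decoder estimates $(W,S(W))$ from $Z$ and $\bm J=(J(1),\dots,J(M_I))$. We write $X,Y,S,J$ for the RVs of the identified user.

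\subsection{Tilted System}
Put $\rho=\rho_1\rho_2$ and divide $X$ by $\rho_1$ and $Z$ by $\rho$. The converted system of \cite[Section II-B]{yyo} then reads
\begin{equation}\label{eq:conv}
Y\sim\mathcal{N}(0,I_n),\quad X=Y+N_s,\quad Z=X+N_{t-s},\qquad
s=\frac{1-\rho_1^2}{\rho_1^2}<t=\frac{1-\rho^2}{\rho^2}.
\end{equation}
We use this scaling from now on, and define
\[
C_x(\alpha)=\frac12\log\frac{1+x}{\alpha+x}.
\]

The Gaussian test channel splits a symbol of $Y$ into independent parts $U$ and $\Phi$ of variances $1-\alpha$ and $\alpha$, where $0<\alpha<1$. In the tilted system with parameter $\theta=(\gamma,g,\tau)\in\mathbb{R}^2\times(0,\infty)$, the output is $\gamma U+g\Phi$ plus Gaussian noise of variance $\tau$. Its divergence from the true channel, and the mutual information between $U$ and its output, are
\[
\sD(\theta)=\frac{(1-\alpha)(1-\gamma)^2+\alpha(g-1)^2}{2t}+\psi\Big(\frac{\tau}{t}\Big),\qquad
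\sI(\theta)=\frac12\log\Big(1+\frac{(1-\alpha)\gamma^2}{\alpha g^2+\tau}\Big).
\]
For real $R$, let
\begin{equation}\label{eq:Er}
E_r(R,\alpha,t)=\min_\theta\big\{\sD(\theta)+[\sI(\theta)-R]^+\big\}.
\end{equation}
The function $\sD$ is coercive and vanishes only at $(1,1,t)$, where $\sI=C_t(\alpha)$. Hence $E_r$ is continuous, is at most $[C_t(\alpha)-R]^+$, and is positive exactly when $R<C_t(\alpha)$.

\begin{Lemma}\label{lem:tilt}
For $0\le\lambda\le1$, the function $\sD+\lambda\sI$ has a unique minimizer $\theta_\lambda=(\gamma,g,\tau)$, which is continuous in $(\lambda,\alpha)$. With $\sigma^2=(1-\alpha)\gamma^2+\alpha g^2+\tau$, it satisfies $0<\gamma\le1\le g$ and
\begin{equation}\label{eq:stat}
\tau=gt,\qquad (g-1)(\alpha g+t)=(1-\alpha)\gamma(1-\gamma),\qquad \lambda t\gamma=(1-\gamma)\sigma^2 .
\end{equation}
Moreover, for $k=g/\gamma$ and $\omega=t/g$,
\begin{equation}\label{eq:kw}
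(k-1)(\alpha+\omega)=\lambda\omega,\qquad 1\le k\le1+\lambda,\qquad g\le1+\frac{\lambda}{1+t},
\end{equation}
and
\begin{equation}\label{eq:gal}
E_r(R,\alpha,t)=\max_{0\le\lambda\le1}\big\{\sD(\theta_\lambda)+\lambda(\sI(\theta_\lambda)-R)\big\}.
\end{equation}
\end{Lemma}
\begin{proof}
A minimizer exists by coercivity. Put $\zeta=\lambda\big((\alpha g^2+\tau)^{-1}-\sigma^{-2}\big)\ge0$. Stationarity means
\[
(1-\gamma)/t=\lambda\gamma/\sigma^2,\qquad (g-1)/t=\zeta g,\qquad 1/t-1/\tau=\zeta .
\]
The first equation gives $0<\gamma\le1$, and the other two give $\tau=gt\ge t$. Substituting $\zeta$ into the second gives $(g-1)(\alpha g+t)=\lambda t(1-\alpha)\gamma^2/\sigma^2$. This proves \eqref{eq:stat}, and hence $\sigma^2=(1-\alpha)\gamma+\alpha g+t$.

The middle equation of \eqref{eq:stat} makes $g$, and therefore $\sigma^2$, a positive concave function of $\gamma\in[0,1]$. Thus $(1-\gamma)\sigma^2/\gamma$ is strictly decreasing, and $\lambda$ determines $\gamma$. Uniqueness and coercivity imply continuity.

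From \eqref{eq:stat} we get $(g-\gamma)(\alpha g+t)=(1-\gamma)\sigma^2=\lambda t\gamma$, which yields the first two claims of \eqref{eq:kw}. The third follows from $g-1\le\gamma(1-\gamma)/t=\lambda\gamma^2/\sigma^2$ and $\sigma^2\ge\gamma(1+t)$. In \eqref{eq:gal}, the inequality ``$\ge$'' holds because $[x]^+\ge\lambda x$. By the intermediate value theorem, some $\lambda\in[0,1]$ has $[\sI(\theta_\lambda)-R]^+=\lambda(\sI(\theta_\lambda)-R)$, which gives equality.
\end{proof}

\section{Statement of Results}
\subsection{Problem Formulation and Main Results}
\begin{Definition}\label{def:E}
In either model, an exponent $E\ge0$ is achievable at nonnegative rates $(R_I,R_S,R_J,R_L)$ if there is a sequence of encoders and decoders with $M_I\ge2$ such that
\begin{align}
P_e:=\max_i\Pr\{(\widehat W,\widehat{S(W)})\ne(W,S(W))\mid W=i\}&\le e^{-nE+o(n)},\label{eq:err}\\
\log M_I=nR_I+o(n),\qquad \log M_S&=nR_S+o(n),\label{eq:rates}\\
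\log M_J&\le nR_J+o(n),\label{eq:sto}\\
\log M_S-H(S|J)&=o(n),\label{eq:sec}\\
I(X;J)&\le nR_L+o(n).\label{eq:pri}
\end{align}
The supremum of such $E$ is the reliability function. It is denoted by $E_G$ for generated secrets and by $E_C$ for chosen secrets.
\end{Definition}

\begin{Remark}
Condition \eqref{eq:sec} combines the secrecy condition of \cite{yyo} with near uniformity of the key, which the codes of \cite{yyo} also have. A condition on $H(S)$ alone would not suffice: since $Y$ is continuous, a key can gain arbitrarily large entropy on an event of arbitrarily small probability.
\end{Remark}

Let $r=R_J$ in the generated-secret model and $r=R_J-R_S$ in the chosen-secret model. Set
\[
R=R_I+R_S,\quad \alpha_J=e^{-2(r+R_S)},\quad \alpha_L=(1+s)e^{-2(R_L+R_S)}-s,\quad
\alpha=\max\{\alpha_J,\alpha_L\},\quad \beta=e^{-2r}.
\]
Thus $C_0(\alpha_J)=r+R_S$ and $C_s(\alpha_L)=R_L+R_S$.

\begin{Remark}
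Both capacity regions of \cite[Theorem 1]{yyo} can be written as $R\le C_t(\alpha)$. That theorem asks for some $\alpha'\in(0,1]$ at which $R\le C_t$, $R_L\ge C_s-C_t+R_I$, and, depending on the model, $R_J\ge C_0-C_t+R_I$ or $R_J\ge C_0$. All right-hand sides decrease in $\alpha'$, so we may take $C_t(\alpha')=R$. The conditions on $R_L$ and $R_J$ then say $\alpha'\ge\alpha_L$ and $\alpha'\ge\alpha_J$.
\end{Remark}

Suppose that $R<C_t(\alpha)$. Then $R<C_0(\alpha)\le r+R_S$, so $\alpha,\beta\in(0,1)$. Define
\begin{equation}\label{eq:Estar}
E^*=\min\Big\{E_r(R,\alpha,t),\ \min_{q>0}\big[\psi(q)+E_r\big(R_I-\psi(q),\beta,t/q\big)\big]\Big\}.
\end{equation}
We have $E^*>0$, since $R<C_t(\alpha)$ and $C_t(\beta)\ge C_t(\alpha_J)-R_S>R_I$. Finally, let
\[
\lambda_0=\tfrac15(1-s/t)^2,\qquad R_0(\alpha)=\sI(\theta_{\lambda_0}).
\]
At $\lambda_0>0$ we have $\gamma<1\le g$, and so $R_0(\alpha)<C_t(\alpha)$.

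\begin{Theorem}\label{th:main}
Let $R<C_t(\alpha)$. In each model, the reliability function ($E_G$ or $E_C$) is at least $E^*$. It equals $E^*$ if any one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item $\alpha_J\ge\alpha_L$;
\item $t\ge3\sqrt3\,(1+\rho^2)\,s$;
\item $R>R_0(\alpha)$.
\end{enumerate}
\end{Theorem}

Condition (A) holds whenever $R_L$ is large enough. Condition (B) involves only the channels, and it holds if $t\ge11s$, in particular if $\rho_1^2=1$. Under (B), the reliability function is therefore known at all rates with $R<C_t(\alpha)$. Condition (C) covers a band along the whole boundary $R=C_t(\alpha)>0$, for every pair of channels.

The first term of \eqref{eq:Estar} comes from enrollments of typical power. The second comes from enrollments of power $q$. For $q\neq1$ these are too rare to affect \eqref{eq:sec} or \eqref{eq:pri}, but their owners must still be identified.

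\subsection{Examples}
We take two channel pairs from the examples of \cite{yyo}.

\emph{Ex.\ 1:} $\rho_1^2=15/16$ and $\rho_2^2=2/3$. Here $t=0.6$ and $3\sqrt3(1+\rho^2)s\approx0.563$. Thus (B) holds, and \eqref{eq:Estar} is exact throughout the interior of both regions.

\emph{Ex.\ 2:} $\rho_1^2=3/4$ and $\rho_2^2=2/3$. Here $s=1/3$ and $t=1$, so (B) fails. For $\alpha=1/2$, equations \eqref{eq:stat} give the following values of the first term of \eqref{eq:Estar}, in nats.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\gamma$ & 1 & 0.9 & 0.8 & 0.7 & 0.651\\ \hline
$\lambda$ & 0 & 0.218 & 0.482 & 0.808 & 1\\ \hline
$R$ & 0.144 & 0.115 & 0.091 & 0.070 & 0.060\\ \hline
$E_r(R,\alpha,t)$ & 0 & 0.0029 & 0.0114 & 0.0248 & 0.0332\\ \hline
\end{tabular}
\end{center}
At smaller $R$ the curve has slope $-1$. If $\alpha$ is set by the storage constraint, the theorem is exact for all $R<C_t(\alpha)$. If it is set by the privacy constraint, the theorem is exact between $R_0(\alpha)\approx0.131$ and $C_t(\alpha)\approx0.144$.

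\section{Proof for the Generated-Secret Model}\label{sec:G}
\subsection{Converse Part}
We first construct an analogue of the tilted system for an arbitrary encoder (Lemma \ref{lem:coupling}). We then use it to bound a binary test (Lemma \ref{lem:test}), and pass from that test to the BIS (Lemma \ref{lem:users}).

Let $Y$ be any bounded random vector and $U$ a finite-valued RV. Let $p_x(\cdot|U)$ be the conditional density of $Y+N_x$, and put
\[
V(x)=\frac{1}{2\pi e}\exp\Big(\frac2n h(Y+N_x|U)\Big),\qquad x>0.
\]
Costa's theorem \cite{costa} states that the entropy power of $Y+N_x$ is concave in $x$. The function $V$ is a weighted geometric mean of such functions, one for each value of $U$, so it is also concave. Since $V(x)\ge x$, it follows that $V'\ge1$. De Bruijn's identity and concavity give
\begin{equation}\label{eq:db}
\frac1n\E|\nabla\log p_x(Y+N_x|U)|^2=\frac{V'(x)}{V(x)}\le\frac1x .
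\end{equation}

\begin{Lemma}\label{lem:coupling}
Let $\alpha>0$, $0<s<\omega$, $1\le k\le2$, and $V(s)\ge\alpha+s$. Put $\Sigma=k^2\omega$ and $L=(k^2-1)(\alpha+\omega)$. Assume that
\[
\text{(i) }\ \omega\ge3\sqrt3\,s\qquad\text{or}\qquad\text{(ii) }\ L\le\frac{(\omega-s)^2}{2\omega}.
\]
Let $v$ be the smallest number with $v\ge\Sigma$ and $V(v)\ge k^2\alpha+\Sigma$. Then there is a vector $Z'$, jointly distributed with $(U,Y)$, such that $(U,Z')$ has the law of $(U,Y+N_v)$ and
\begin{equation}\label{eq:coup}
\frac1n\E|Z'-Y|^2\le(k-1)^2\alpha+\Sigma,\qquad h(Z'|U,Y)\ge\frac n2\log(2\pi e\Sigma).
\end{equation}
\end{Lemma}
\begin{proof}
The function $\Delta(x)=V(x)-x-\alpha$ is concave, nondecreasing, and nonnegative on $[s,\infty)$. If $v=\Sigma$, take $Z'=Y+N_\Sigma$. So assume $v>\Sigma$, in which case $k>1$ and $V(v)=k^2\alpha+\Sigma$. We shall add noise up to a time $w$, transport from time $w$ to a time $u$, and then add noise again.

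\emph{Step 1: choice of $w$.} We claim that some $w\in[s,\omega]$ satisfies
\begin{equation}\label{eq:sel}
w\Big(\Delta'(w)-\frac{\Delta(w+L)-\Delta(w)}{L}\Big)\le\frac{2\Delta(w)+\Delta(\omega)}{3}.
\end{equation}
Suppose not. Under (i), the function $y(w)=2\Delta(w)+\Delta(\omega)$ then has $wy'>2y/3$ on $[s,\omega]$. Hence
\[
3\Delta(\omega)=y(\omega)>(\omega/s)^{2/3}y(s)\ge3\Delta(\omega),
\]
a contradiction. Under (ii), put $w_0=(s+\omega)/2$ and $y(w)=\frac1L\int_w^{w+L}\Delta(x)dx-\Delta(w)\ge0$. On $[w_0,\omega]$ we have $-y'(w)>\Delta(w)/w\ge\Delta(w_0)/\omega$. Therefore $y(w_0)>\Delta(w_0)(\omega-s)/(2\omega)$. On the other hand, concavity gives $y(w_0)\le L\Delta'(w_0)/2\le L\Delta(w_0)/(\omega-s)$. This contradicts (ii).

\emph{Step 2: choice of $u$.} For $\kappa\in[1,k]$, define $u\ge w$ by $V(u)=\kappa^2V(w)$, and let $f=\Sigma-\kappa^2w\ge0$. Then
\[
V(u+f)=\kappa^2(\alpha+\Delta(w))+\Sigma+\eta,\qquad \eta:=\Delta(u+f)-\Delta(u)\ge0 .
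\]
Thus $u+f=\Sigma<v$ at $\kappa=1$, and $u+f\ge v$ at $\kappa=k$. Fix $\kappa\in(1,k]$ with $u+f=v$, so that
\begin{equation}\label{eq:kappa}
(k^2-\kappa^2)\alpha=\kappa^2\Delta(w)+\eta .
\end{equation}
By $V'\ge1$ and \eqref{eq:kappa}, we have $u-w\le(\kappa^2-1)V(w)\le L$. Let $\nu=(V(u)-V(w))/(u-w)$, so that $1\le\nu\le V'(w)$. Concavity, \eqref{eq:sel}, and $v\ge\omega$ now give
\begin{equation}\label{eq:sel2}
w(V'(w)-\nu)\le\Delta(w)+\tfrac13(\Delta(v)-\Delta(w)).
\end{equation}

\emph{Step 3: the coupling.} Starting from $T_w=Y+N_w$, solve
\[
\frac{d}{dx}T_x=-\frac12\nabla\log p_x(T_x|U),\qquad w\le x\le u,
\]
and set $Z'=T_u+N_f$. The Hessian of $\log p_x$ is $x^{-2}\mathrm{Cov}(Y|U,Y+N_x)-x^{-1}I_n$, which is bounded because $Y$ is bounded. So for each value of $U$, the map $T_w\mapsto T_u$ is a diffeomorphism. The heat equation for $p_x$ is the continuity equation of this flow. Hence $T_x$ has conditional density $p_x(\cdot|U)$, and $(U,Z')$ has the required law.

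The flow raises both $h(T_w|U)$ and $h(T_w|U,Y)$ by its expected log-Jacobian. The first increase is $n\log\kappa$, so $h(T_u|U,Y)=\frac n2\log(2\pi e\kappa^2w)$. The EPI then gives the second bound in \eqref{eq:coup}.

\emph{Step 4: the distance.} Let $\ell^2=\frac1n\E|T_u-T_w|^2$. Then
\[
\ell^2\overset{\rm(a)}{\le}\Big(\frac12\int_w^u\sqrt{V'/V}\,dx\Big)^2
\overset{\rm(b)}{\le}\int_w^u\frac{V'\,dx}{2\sqrt V}\int_w^u\frac{dx}{2\sqrt V}
\overset{\rm(c)}{\le}\frac{(\kappa-1)^2V(w)}{\nu},
\]
where
\begin{enumerate}[label=(\alph*)]
\item follows from Minkowski's inequality and \eqref{eq:db},
\item is the Cauchy--Schwarz inequality,
\item holds because $V$ lies above its chord, whose slope is $\nu$.
\end{enumerate}
Also, $\E[N_w|U,T_w]=-w\nabla\log p_w(T_w|U)$, and $T_u$ is a function of $(U,T_w)$. Hence
\[
\frac2n\E[N_w\cdot(T_u-T_w)]\le2w\ell\sqrt{\frac{V'(w)}{V(w)}}
\le2(\kappa-1)w\sqrt{\frac{V'(w)}{\nu}}\le(\kappa-1)w\,(2+V'(w)-\nu).
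\]
We add these two bounds to $w+f$ and use $1-1/\nu=(\Delta(u)-\Delta(w))/((\kappa^2-1)V(w))$. This gives
\begin{equation}\label{eq:dist}
\frac1n\E|Z'-Y|^2\le\Sigma+(\kappa-1)^2(\alpha+\Delta(w))
+(\kappa-1)\Big[w(V'(w)-\nu)-\frac{\Delta(u)-\Delta(w)}{\kappa+1}\Big].
\end{equation}
By \eqref{eq:sel2} and $\kappa\le2$, the square bracket is at most $\Delta(w)+\eta/\kappa$. Finally, \eqref{eq:kappa} and $k\ge\kappa$ give
\begin{align*}
(k-1)^2\alpha-(\kappa-1)^2(\alpha+\Delta(w))
&=(\kappa^2\Delta(w)+\eta)\Big(1-\frac{2}{k+\kappa}\Big)-(\kappa-1)^2\Delta(w)\\
&\ge(\kappa-1)\big(\Delta(w)+\eta/\kappa\big).
\end{align*}
Together with \eqref{eq:dist}, this proves the first bound in \eqref{eq:coup}.
\end{proof}

In the next lemma, $0\le s<t$, $\alpha\in(0,1)$, and $R\in\mathbb{R}$ are arbitrary, and $\rho^2$ in (B) stands for $1/(1+t)$.

\begin{Lemma}\label{lem:test}
Assume (B) or (C). For each $n$, let $U$ be finite-valued, let $|Y|^2/n=1+o(1)$ uniformly, and suppose that
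\[
h(Y+N_s|U)\ge\frac n2\log(2\pi e(\alpha+s))-o(n).
\]
Let $P(u,z)$ be the joint law of $(U,Y+N_t)$. Then for every $\epsilon>0$ and all large $n$, there are numbers $d_n,b_n$ and a positive probability density $\varphi$ such that $d_n+[b_n-R]^+\le E_r(R,\alpha,t)+\epsilon$ and
\begin{equation}\label{eq:overlap}
\sum_u\int\min\big\{P(u,z),\,e^{n(b_n-d_n)}P(u)\varphi(z)\big\}dz\ge e^{-nd_n}.
\end{equation}
\end{Lemma}
\begin{proof}
If $s=0$, the EPI lets us replace $s$ by $t/11$, for which (B) holds. So let $s>0$. Fix a small $\delta>0$ and put $\alpha'=\alpha-\delta$.

\emph{Step 1: concentration.} Let $\mathcal X=\{t,t+\delta,t+2\delta,\dots\}\cap[t,4t+5]$. For $x\in\mathcal X$, let $\imath_x=-\log p_x(Y+N_x|U)$ and $\bar\imath_x=\E[\imath_x|U,Y]$. Since $|Y|^2\le2n$ for large $n$, the ratio $\bar\imath_x/n$ is uniformly bounded. The Gaussian Poincar\'e inequality $\mathrm{Var}\,F(N_x)\le x\E|\nabla F(N_x)|^2$ and \eqref{eq:db} give $\E(\imath_x-\bar\imath_x)^2\le n$.

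Partition the values of $(U,Y)$ into classes according to $(\lfloor\bar\imath_x/(n\delta)\rfloor)_{x\in\mathcal X}$. The number of classes is bounded in $n$, so conditioning on the class lowers $h(Y+N_s|U)$ by $O(1)$. Within each class, this entropy lies between $\frac n2\log(2\pi es)$ and $\frac n2\log(2\pi e(2+s))$. By averaging, there are a constant $c>0$ and, for each large $n$, a class $G$ with
\[
\Pr(G)\ge c,\qquad h(Y+N_s|U,G)\ge\frac n2\log(2\pi e(\alpha'+s)).
\]
From now on $V$ is computed under $P_G=P(\cdot|G)$. The corresponding density $p^G_x$ satisfies
\[
-\log p^G_x(Y+N_x|U)=\imath_x-\log\Pr(G|U,Y+N_x)+\log\Pr(G|U).
\]
Each of the last two terms has $L^1(P_G)$-norm at most $1/c$, because $-p\log p\le1$. Also, $\bar\imath_x$ varies by at most $n\delta$ on $G$. Hence, with $P_G$-probability tending to one,
\begin{equation}\label{eq:conc}
-\log p^G_x(Y+N_x|U)\ge\frac n2\log(2\pi eV(x))-2n\delta\qquad(x\in\mathcal X).
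\end{equation}

\emph{Step 2: choice of the tilt.} Let $\bar\lambda=1$ if (B) holds and $\bar\lambda=\lambda_0$ otherwise. For $0\le\lambda\le\bar\lambda$, take $\theta_\lambda,k,\omega$ from Lemma \ref{lem:tilt}, with $\alpha'$ in place of $\alpha$. We check that Lemma \ref{lem:coupling} applies. Under (B), \eqref{eq:kw} gives $\omega\ge t/(1+\rho^2)\ge3\sqrt3s$, which is (i). Otherwise, put $x=s/t$. Since $x(1-x)\le1/4$ and $\lambda\le(1-x)^2/5$, \eqref{eq:kw} gives
\[
1-\frac s\omega\ge1-x-\lambda x\ge\frac{19}{20}(1-x),\qquad
\frac{2L}{\omega}=2\lambda(k+1)\le\frac{22}{25}(1-x)^2 .
\]
As $22/25<(19/20)^2$, condition (ii) holds.

Let $v$ be as in Lemma \ref{lem:coupling}, and put $b=\frac12\log\frac{1+v}{V(v)}$. Both are continuous in $\lambda$, and $t\le v\le k^2(\alpha'+\omega)\le4(1+t)$. From $V(v)\ge v+\alpha'$ and $V(v)\ge k^2\alpha'+\Sigma$ we obtain
\[
b\le\frac12\log\Big(1+\frac{1-\alpha'}{k^2\alpha'+\Sigma}\Big)=\sI(\theta_\lambda).
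\]
So under (C), we have $b<R$ at $\lambda=\lambda_0$ if $\delta$ is small. In either case, the intermediate value theorem provides $\lambda\in[0,\bar\lambda]$ with $[b-R]^+=\lambda(b-R)$. Fix this $\lambda$ and put
\[
d=\frac{\gamma\big((k-1)^2\alpha'+\Sigma\big)-\gamma(1-\gamma)v+(1-\gamma)^2}{2t}-\frac12\log\frac{\gamma^2\Sigma}{t}-\frac12 .
\]
In $d+\lambda b$, bound $V(v)$ below by $k^2\alpha'+\Sigma$. The remaining dependence on $v$ is through the concave function $\frac\lambda2\log(1+v)-\frac{\gamma(1-\gamma)}{2t}v$. By \eqref{eq:stat}, this is maximal at $1+v=\sigma^2/\gamma^2=1-\alpha'+k^2\alpha'+\Sigma$. At that point, since $\gamma k=g$ and $\gamma^2\Sigma=\tau$, the expression for $d$ equals $\sD(\theta_\lambda)$ and the bound on $b$ equals $\sI(\theta_\lambda)$. Therefore, by \eqref{eq:gal},
\begin{equation}\label{eq:db2}
d+[b-R]^+\le\sD(\theta_\lambda)+\lambda(\sI(\theta_\lambda)-R)\le E_r(R,\alpha',t).
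\end{equation}

\emph{Step 3: change of measure.} Take $Z'$ from Lemma \ref{lem:coupling} under $P_G$. Add to it independent noise of variance at most $\delta$, so that $v$ is rounded up to some $\hat v\in\mathcal X$. Let $Q$ be the law of $(U,Y,\gamma Z')$. We compare it with the law of $(U,Y,Y+N_t)$ under $P_G$. The identity
\[
|\gamma Z'-Y|^2=\gamma|Z'-Y|^2-\gamma(1-\gamma)|Z'|^2+(1-\gamma)|Y|^2
\]
and \eqref{eq:coup} give
\[
D(Q\|P_G)=\frac{\E|\gamma Z'-Y|^2}{2t}+\frac n2\log(2\pi t)-h(\gamma Z'|U,Y)\le n\Big(d+\frac{\delta}{2t}+o(1)\Big).
\]
Let $\varphi$ be the density of $\mathcal{N}(0,\gamma^2(1+\hat v)I_n)$. By \eqref{eq:conc} and the law of large numbers for $|Y+N_{\hat v}|^2$, the inequality $Q(z|u)\le e^{n(b+3\delta)}\varphi(z)$ holds with $Q$-probability tending to one.

Set $b_n=b+4\delta$ and $d_n=d+\delta/t$. Let $\mathcal A$ be the set of $(u,z)$ on which the second entry of the minimum in \eqref{eq:overlap} is the smaller one. The left-hand side of \eqref{eq:overlap} equals
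\[
P(\mathcal A^c)+e^{n(b_n-d_n)}(P_U\times\varphi)(\mathcal A).
\]
If $(P_U\times\varphi)(\mathcal A)\ge e^{-nb_n}$, then \eqref{eq:overlap} holds. Otherwise $Q(\mathcal A)\le o(1)+e^{-n\delta}/c\to0$, because $Q_U\le P_U/c$. Data processing gives $Q(\mathcal A^c)\log(1/P_G(\mathcal A^c))\le D(Q\|P_G)+\log2$. Since $d$ is bounded, it follows that $P(\mathcal A^c)\ge cP_G(\mathcal A^c)\ge e^{-nd_n}$ for large $n$. The lemma now follows from \eqref{eq:db2} and the continuity of $E_r$ by taking $\delta$ small.
\end{proof}

\begin{Lemma}\label{lem:users}
Consider a BIS of either model with $M_I\ge2$. Let $K$ be either $S$ or a constant, and let $U=(K,J)$. Let $B$ be an event determined by $(Y,S,J)$, of probability $p_B>0$, on which $P_{K|J}(K|J)\le1/m$. If the law $P(u,z)$ of $(U,Z)$ given $B$ satisfies \eqref{eq:overlap}, then
\[
P_e\ge\tfrac14\,p_B\,e^{-nd_n}\min\{1,\ M_I\,m\,p_B\,e^{-nb_n}\}.
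\]
\end{Lemma}
\begin{proof}
Let $p(l,z|j)$ be the law of $(K,Z)$ given $J=j$, without conditioning on $B$. For uniform $W$, the maximum a posteriori estimate of $(W,K(W))$ shows that
\[
P_e\ge\frac1{M_I}\E\int\Big(\sum_{i,l}p(l,z|J(i))-\max_{i,l}p(l,z|J(i))\Big)dz .
\]
The integrand is nondecreasing in each entry. We may therefore replace $p(l,z|J(i))$ by $\Lambda\varphi(z)\xi_{il}(z)$, where
\[
\Lambda=e^{n(b_n-d_n)}/m,\qquad \xi_{il}(z)=\min\{1,\ p(l,z|J(i))/(\Lambda\varphi(z))\}.
\]
Put $\mu(z)=\sum_{i,l}\E\xi_{il}(z)$. We have $\max_{i,l}\xi_{il}\le1-\prod_i[1-\sum_l\xi_{il}]^+$, and the $J(i)$ are i.i.d. Hence
\[
\E\max_{i,l}\xi_{il}\le1-([1-\mu/M_I]^+)^{M_I}\le1-([1-\mu/2]^+)^2 .
\]
The function $F(x)=x-1+([1-x/2]^+)^2$ is convex and nondecreasing on $[0,\infty)$, and $F(x)\ge\frac14x\min\{1,x\}$. Jensen's inequality gives $P_e\ge\frac{\Lambda}{M_I}F(\int\varphi\mu)$.

For $u=(l,j)$, the assumptions give $\Pr\{J=j\}p(l,z|j)\ge p_BP(u,z)$ and $\Pr\{J=j\}\ge m\,p_BP(u)$. So \eqref{eq:overlap} implies $\frac{\Lambda}{M_I}\int\varphi\mu\ge p_Be^{-nd_n}$, that is, $\int\varphi\mu\ge M_Im\,p_Be^{-nb_n}$. The claim follows.
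\end{proof}

Now let $E$ be an achievable exponent.

\medskip
\noindent\emph{Analysis of Typical Enrollments}: Take $K=S$, so that $U=(S,J)$. By \eqref{eq:rates}, \eqref{eq:sto}, and \eqref{eq:pri},
\begin{align}
I(Y;U)&\le n(r+R_S)+o(n),\label{eq:IYU}\\
I(X;U)&\le I(X;J)+\log M_S\le n(R_L+R_S)+o(n).\nonumber
\end{align}
Let $s'=0$ if (A) holds and $s'=s$ otherwise. By the definition of $\alpha$, in both cases
\begin{equation}\label{eq:hyp}
h(Y+N_{s'}|U)\ge\frac n2\log(2\pi e(\alpha+s'))-o(n).
\end{equation}

By \eqref{eq:sec}, the RV $\log(M_SP_{S|J}(S|J))$ has mean $o(n)$, and its negative part has mean at most one. By Markov's inequality and the law of large numbers, there is a sequence $\delta_n\to0$ such that
\[
B=\Big\{\big||Y|^2/n-1\big|\le\delta_n,\ \ P_{S|J}(S|J)\le e^{n\delta_n}/M_S\Big\}
\]
has probability $p_B\to1$. Inequality \eqref{eq:hyp} remains valid given $B$. Indeed, revealing whether $B$ occurs costs at most $\log 2$, and $B^c$ contributes at most $(1-p_B)\frac n2\log\frac{2\pi e(1+s')}{1-p_B}=o(n)$ to the conditional entropy.

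Thus Lemma \ref{lem:test} applies to the law given $B$, with $s'$ in place of $s$; note that (B) is automatic when $s'=0$. Lemma \ref{lem:users} with $m=M_Se^{-n\delta_n}$ now gives $E\le E_r(R,\alpha,t)$.

\medskip
\noindent\emph{Analysis of Enrollments of Power $q$}: Fix $q>0$. We show that
\begin{equation}\label{eq:idb}
E\le\psi(q)+E_r(R_I-\psi(q),\beta,t/q).
\end{equation}
We may assume $E>\psi(q)$. Take $K$ constant, $m=1$, and $B=\{||Y|^2/n-q|\le n^{-1/4}\}$. The chi-square density gives $p_B=e^{-n\psi(q)+o(n)}$, and hence
\[
h(Y|B)=\frac n2\log(2\pi)+\frac{nq}{2}+\log p_B+o(n)=\frac n2\log(2\pi eq)+o(n).
\]
By \eqref{eq:sto},
\begin{equation}\label{eq:IYJ}
I(Y;J|B)\le nr+o(n).
\end{equation}
So $h(Y/\sqrt q\,|J,B)\ge\frac n2\log(2\pi e\beta)-o(n)$. After dividing $Y$ and $Z$ by $\sqrt q$, apply Lemma \ref{lem:test} with $(s,t,\alpha,R)$ replaced by $(0,t/q,\beta,R_I-\psi(q))$. Lemma \ref{lem:users} then gives \eqref{eq:idb}. The two analyses together show that $E_G\le E^*$. \qed

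\subsection{Achievability Part}
\noindent\emph{Overview}: The encoder quantizes the direction of $Y$. If the power of $Y$ is typical, part of the index is the key and the rest is stored. Otherwise the key is constant, and all of the storage serves identification.

Fix a small $\delta>0$. Below, $\epsilon$ denotes positive quantities that vanish as $n\to\infty$ and then $\delta\downarrow0$. Put $r_1=C_0(\alpha)$, so that $R<r_1\le r+R_S$, and set
\[
M_I=\max\{2,\lceil e^{nR_I}\rceil\},\quad M_S=\lceil e^{nR_S}\rceil,\quad
M=\lceil e^{n(r_1-R_S)}\rceil,\quad M'=\lceil e^{nr}\rceil .
\]
Let $\cos(c,z)$ be the cosine of the angle between $c$ and $z$, and let $\phi(x)=-\frac12\log(1-x^2)$. For $c$ uniform on the unit sphere and fixed $z\ne0$, we use the standard cap estimates
\begin{align}
\Pr\{\phi(\cos(c,z))\ge y\}&\le e^{-(n-1)y}\qquad(y\in\mathbb{R}),\label{eq:cap}\\
\Pr\{|\cos(c,z)-a|\le\delta\}&=e^{-n\phi(a-\delta)+o(n)}\qquad(\delta<a<1).\label{eq:band}
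\end{align}

Draw independent uniform unit vectors $c(l,j)$ for $l\le M_S$, $j\le M$, and $c'(j)$ for $j\le M'$. Choose a compact interval in $(0,\infty)$ outside which $\psi>E^*$. Split it into the typical class $[1-\delta,1+\delta]$ and finitely many other intervals $A$ of length at most $\delta$. With $\psi_A=\inf_A\psi$, Chernoff's bound gives $\Pr\{|Y|^2/n\in A\}\le e^{-n\psi_A}$.

If $|Y|^2/n$ is typical, the encoder selects the pair $(l,j)$ for which $\cos(c(l,j),Y)$ is closest to $\sqrt{1-\alpha}$. It outputs $S=l$ and $J=j$. If $|Y|^2/n\in A$, it selects the $j$ for which $\cos(c'(j),Y)$ is closest to $\sqrt{1-\beta}$. It outputs $S=1$ and $J=(A,j)$. If the power lies in no class, or the selected cosine misses its target by more than $\delta$, it outputs $S=1$ and an erasure symbol.

The decoder returns the candidate of highest score. A user $i$ with $J(i)=j$ contributes the candidates $(i,l)$, $l\le M_S$, with scores $\phi(\cos(c(l,j),Z))-R$. A user with $J(i)=(A,j)$ contributes the single candidate $(i,1)$, with score $\phi(\cos(c'(j),Z))-R_I+\psi_A$. Ties, and an erasure for the identified user, count as errors.

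By \eqref{eq:band}, the following hold for \emph{every} codebook:
\begin{equation}\label{eq:atoms}
\Pr\{S=l,J=j\}\le e^{-n(r_1-\epsilon)},\qquad \Pr\{J=(A,j)\}\le e^{-n(\psi_A+r-\epsilon)}.
\end{equation}

\medskip
\noindent\emph{Analysis of Error Probability}: We average over the codebook. By \eqref{eq:band}, the target is missed with doubly exponentially small probability. So an erasure has probability at most $e^{-n(E^*-\epsilon)}$.

Suppose there is no erasure. Condition on $Y$, $Z$, and the selected index and codeword, and let $\Gamma$ be the score of the true candidate. Every other codeword is then uniform on a set that contains at least half of the sphere, so \eqref{eq:cap} holds for it up to a factor of two. By \eqref{eq:atoms}, the expected number of wrong candidates with score at least $\Gamma$ is at most
\begin{align*}
&2M_Se^{-(n-1)(\Gamma+R)}
+M_IM_Se^{-n(r_1-\epsilon)}\big(1+2M_SMe^{-(n-1)(\Gamma+R)}\big)\\
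&\qquad+\sum_AM_Ie^{-n(\psi_A+r-\epsilon)}\big(1+2M'e^{-(n-1)(\Gamma+R_I-\psi_A)}\big)
\ \le\ e^{n\epsilon}\big(e^{-(n-1)\Gamma}+e^{-n(r_1-R)}\big).
\end{align*}
The three terms count the wrong keys of the identified user, the other typical users, and the remaining users. Each summand $1$ accounts for the selected codeword itself, and the last step uses $r-R_I\ge r_1-R$. Since $r_1-R\ge C_t(\alpha)-R\ge E^*$, it remains to bound $\E e^{-(n-1)[\Gamma]^+}$.

Write $Y=Y'+Y''$, where $Y'$ is the projection onto the selected codeword $c$. Put $|Y|^2=nq$ and $|Y''|^2=nq\tilde\alpha$. Decompose $Z=\gamma Y'+gY''+Z^\perp$ with $Z^\perp$ orthogonal to $Y'$ and $Y''$, and put $\tau=|Z^\perp|^2/(nq)$. Given $(Y,c)$, the RVs
\[
\gamma\sim\mathcal{N}\Big(1,\frac{t/q}{n(1-\tilde\alpha)}\Big),\qquad
g\sim\mathcal{N}\Big(1,\frac{t/q}{n\tilde\alpha}\Big),\qquad
\frac{n\tau}{t/q}\sim\chi^2_{n-2}
\]
are independent. So $\theta=(\gamma,g,\tau)$ has rate function $\sD(\theta)$, and $\phi(\cos(c,Z))=\sI(\theta)$, both with parameters $(\tilde\alpha,t/q)$.

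Laplace's method applies uniformly on the compact range of $(q,\tilde\alpha)$. It shows that the typical class contributes at most $e^{-n(E_r(R,\alpha,t)-\epsilon)}$ to the expectation. A class $A$ contributes at most $e^{-n(\psi(q)+E_r(R_I-\psi(q),\beta,t/q)-\epsilon)}$, where $q$ is any point of $A$. The error probability is the same for all users, so some codebook has $P_e\le e^{-n(E^*-\epsilon)}$. We fix such a codebook.

\medskip
\noindent\emph{Analysis of Storage Rate and Secrecy}: Conditions \eqref{eq:rates} and \eqref{eq:sto} hold by construction, as $M\le M'$. With probability tending to one, the enrollment is typical and not erased. Hence $H(J)\le\log M+o(n)$, while \eqref{eq:atoms} gives $H(S,J)\ge n(r_1-\epsilon)$. Consequently,
\begin{equation}\label{eq:HS}
H(S|J)\ge n(R_S-\epsilon),\qquad H(S,J)\le n(r_1+\epsilon).
\end{equation}

\medskip
\noindent\emph{Analysis of Privacy-Leakage Rate}: By \eqref{eq:HS}, $h(Y|S,J)\ge\frac n2\log(2\pi e\alpha)-n\epsilon$. The EPI applied to \eqref{eq:conv} then gives $I(X;S,J)\le n(C_s(\alpha)+\epsilon)$. The Markov chain $S-(J,X)-(\bm J,Z)$ and Fano's inequality give $H(S|J,X)\le H(S|\bm J,Z)=o(n)$. Therefore
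\[
I(X;J)=I(X;S,J)-H(S|J)+H(S|J,X)\le n(C_s(\alpha)-R_S+\epsilon)\le n(R_L+\epsilon),
\]
where the last step uses $\alpha\ge\alpha_L$. Letting $\delta$ decrease slowly with $n$ gives all the conditions of Definition \ref{def:E}, so $E_G\ge E^*$. \qed

\section{Proof for the Chosen-Secret Model}
In this section $r=R_J-R_S$.

\subsection{Converse Part}
The converse of Section \ref{sec:G} used the generated-secret model only in \eqref{eq:IYU} and \eqref{eq:IYJ}, so it suffices to prove these two bounds again. Since $S$ is independent of $Y$,
\[
I(Y;S,J)=I(Y;J|S)\le\log M_J\le n(r+R_S)+o(n),
\]
which is \eqref{eq:IYU}.

For \eqref{eq:IYJ}, recall that $B$ depends only on $Y$ and that $E>\psi(q)$. The error probability given $B$ is at most $P_e/p_B$, which tends to zero. Thus
\begin{align*}
I(Y;J|B)&=I(Y,S;J|B)-I(S;J|Y,B)\\
&\overset{\rm(a)}{\le}\log M_J-\log M_S+H(S|J,Y,B)
\overset{\rm(b)}{\le}nr+o(n),
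\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item holds because $S$ is uniform and independent of $Y$ given $B$,
\item follows from the Markov chain $S-(J,Y)-(\bm J,Z)$ and Fano's inequality given $B$.
\end{enumerate}
Hence $E_C\le E^*$ under (A), (B), or (C). \qed

\subsection{Achievability Part}
We use a one-time pad, as in \cite{itw}, \cite{yyo}. Take the generated-secret code for the rates $(R_I,R_S,r,R_L)$, and denote its outputs by $(S_G,J_G)$. Store $J=(J_G,S\oplus S_G)$, where $\oplus$ is addition modulo $M_S$. The storage rate is at most $r+R_S=R_J$. The decoder recovers $(W,S)$ whenever the component decoder recovers $(W,S_G)$.

The RV $S\oplus S_G$ is independent of $(X,S_G,J_G)$. Hence $H(S|J)=H(S_G|J_G)$ and $I(X;J)=I(X;J_G)$. All the conditions of Definition \ref{def:E} carry over, and $E_C\ge E^*$. \qed

\section{Conclusion and Future Work}
We gave an achievable error exponent for the Gaussian BIS at every interior point of the capacity regions of \cite{yyo}, and proved it optimal under each of (A), (B), and (C). One case is not settled: privacy is the binding constraint, the enrollment noise violates (B), and $R\le R_0(\alpha)$. There we do not know whether $E^*$ can be exceeded, and we do not claim that the constants in (B) and (C) are the best possible. The single-user system also needs separate treatment, because Lemma \ref{lem:users} requires a second user.

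\end{document}
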